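\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\Xf}{X^{\emptyset}}
\newcommand{\Xd}{X^{\mathrm{dir}}}
\newcommand{\Xo}{X^{\mathrm{drop}}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\allowdisplaybreaks

\begin{document}

\title{When Do Trading Constraints Lower Liquidation Costs?\\[0.3em]
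{\large -- Short-Sale Bans in $N$-Player and Mean-Field Games --}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how trading constraints affect aggregate costs in open-loop $N$-player and mean-field games of portfolio liquidation with constant linear permanent impact. Liquidity may be stochastic, and players may differ in risk aversion and horizon. Suppose that the market is net long and that no class of players with the same risk aversion and horizon is net short. We prove that a short-sale ban on any group of players then strictly lowers the aggregate equilibrium cost, unless it leaves the equilibrium unchanged. In markets without buyers, and in homogeneous mean-field games, extending the ban to more players never raises this cost. As a consequence, under the coefficient assumptions of Fu, Hager and Horst, their ban on changing the direction of trading lowers aggregate costs whenever it binds, at every level of permanent impact. Without those assumptions it can raise costs. In $N$-player markets without buyers a short-sale ban can save up to one half of all costs, and this bound is sharp. The proofs rest on an exact identity that expresses the saving through a mirror game in which the sign of the permanent impact is reversed.
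\end{abstract}

\section{Introduction}

We consider games of optimal portfolio liquidation and ask whether the players, taken together, are better off when their strategies are restricted. The question comes from the work of Fu, Hager and Horst \cite{FHH-entry}, who solve a deterministic game in which sellers may only sell and buyers may only buy. In their simulations this constraint reduces average costs when permanent impact is strong, and it does so by more than the weaker drop-out condition of \cite{FHH-drop}. They suggest that constraints are socially desirable in such markets, but their evidence is numerical.

The answer is not obvious. In a market dominated by sellers, small players sell short, wait for the price to fall and buy back. A ban removes their profits. It also changes the behavior of everybody else, and the equilibrium is inefficient both before and after the ban.

We show that the answer depends on whether \emph{positions} or \emph{trading rates} are restricted. By a short-sale ban we mean that a player may neither open a short position nor enlarge her initial one. Assume that the market is net long and that no class of players with equal risk aversion and horizon is net short. Our main result states that a binding short-sale ban on any group of players strictly lowers the aggregate cost. This holds for any number of players, any strength of permanent impact, and arbitrary bounded stochastic coefficients with non-degenerate instantaneous impact. If there are no buyers, or if the game is a mean-field game (MFG) whose players differ only in their positions, then the cost is moreover monotone in the group covered by the ban.

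The constraint of \cite{FHH-entry} restricts trading rates. Under the coefficient assumptions of that paper it produces the same equilibrium as a short-sale ban on all players. It therefore lowers costs whenever it binds, and in the MFG the three regimes simulated in \cite{FHH-entry} are always ranked as observed there. For other coefficients the conclusion can fail. We give a deterministic example, with non-increasing risk aversion, in which forbidding changes of direction strictly \emph{raises} the aggregate cost.

\subsection{Related literature}

\subsubsection{Liquidation games}

Our cost functional goes back to Almgren and Chriss \cite{AC}. Games with permanent impact were studied by Carlin et al.~\cite{CLV} and Schied and Zhang \cite{SZ17}, and in the mean-field setting by Cardaliaguet and Lehalle \cite{CL} and Fu et al.~\cite{FGHP}. The papers closest to this one are \cite{FHH-drop,FHH-entry}. We take from them the model, the device of treating both games through one parameter $\delta$, and the insight that the sign of the aggregate trading rate is decisive. For deterministic homogeneous players they construct the constrained equilibria and relate drop-out to a short-sale constraint on sellers. Neither paper proves a comparison of costs across regimes.

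\subsubsection{Welfare and regulation}

Brunnermeier and Pedersen \cite{BP} describe how predators exploit a forced seller. Brunnermeier and Oehmke \cite{BO} justify short-sale bans through leverage constraints, a channel that is absent here; see \cite{DKPR} for recent work on such bans. In games with transient impact, Schied and Zhang \cite{SZ19} observe that transaction costs can lower equilibrium costs, and they consider a price of anarchy. Kearns and Shi \cite{KS} note that permanent impact contributes a constant-sum game, and they illustrate buy-only and unrestricted trading by examples. We know of no earlier theorem that signs the welfare effect of a short-sale ban for a general class of liquidation games.

\subsection{Comparing equilibria}

\subsubsection{The mirror game}

Constrained equilibria are not explicit, so we compare them without computing them. The total cost of permanent impact does not depend on the strategies. The equilibrium condition is therefore a variational inequality whose symmetric part is the aggregate cost and whose interaction part is skew. Its adjoint describes a \emph{mirror game}, in which selling pushes the price up. We prove that a convex restriction cannot raise the aggregate cost if the unrestricted equilibrium of the mirror game obeys it. Adjoint dynamics play a comparable role in variational principles for non-reversible Markov chains \cite{GL}.

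\subsubsection{Sign conditions}

It remains to show that nobody sells short in the mirror game. This is easy once the mirror price impact is known to be increasing, that is, once the aggregate mirror rate is known to be non-negative. That rate depends on the positions of all players, so the two signs have to be established together. We impose one of them as an obstacle, derive the other from truncated test functions, and then show that the obstacle is inactive. No Riccati equation with singular terminal value is needed. To compare two bans, we use a mirror game in which the players are tied to their bound wherever the smaller ban binds.

Section \ref{sec:model} presents the model and the results. Section \ref{sec:mirror} analyzes the mirror game, and Section \ref{sec:welfare} proves the cost comparisons. Counterexamples and sharpness are treated in Section \ref{sec:examples}, and Section \ref{sec:conclusion} lists open questions.

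\section{Model and main results}\label{sec:model}

\subsection{The trading game}

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\bP)$ that satisfies the usual conditions, with progressive $\sigma$-field $\cP$. The players form a probability space $(I,\cI,\rho)$. In the $N$-player game $I=\{1,\dots,N\}$, $\rho$ is uniform and $\delta:=1/N$. In the MFG, $I$ is an arbitrary space of types and $\delta:=0$.

A \emph{process} is a $\cP\otimes\cI$-measurable function $F=F^i_t(\omega)$. It is \emph{common} if it does not depend on $i$. We write $\E$ for the integral with respect to $\bP\otimes\rho$, and
\[
\overline F_t:=\int_I F^i_t\,\rho(di),\qquad \av{F}:=\E\int_0^T F_t\,dt .
\]
Relations between processes hold almost everywhere. Let $\cW$ be the space of processes $X$ with absolutely continuous paths and $\E[X_0^2]+\av{\dot X^2}<\infty$.

Player $i$ has an initial position $x^i$, a horizon $\tau^i$ and a risk aversion $\lambda^i$. She is a \emph{seller} if $x^i\ge0$ and a \emph{buyer} if $x^i<0$. In particular, arbitrageurs with $x^i=0$ count as sellers. The set of portfolio profiles and the space of their variations are
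\[
\cX:=\{X\in\cW: X_0=x,\ X=0\text{ on }[\tau,T]\},\qquad
\cV:=\{V\in\cW: V_0=0,\ V=0\text{ on }[\tau,T]\}.
\]
A profile $X$ has trading rates $\xi:=-\dot X$ and aggregate rate $\mu:=\overline\xi$. Player $i$ trades at the price $S_t-\kappa\int_0^t\mu_u\,du-\frac12\eta_t\xi^i_t$, where $S$ is a martingale. As in \cite{FHH-entry}, this leads to the cost functional
\[
J^i(X):=\E_{\bP}\int_0^T\Big(\frac12\eta_t(\xi^i_t)^2+\kappa\mu_tX^i_t+\frac12\lambda^i_t(X^i_t)^2\Big)dt .
\]
With $m:=\overline x$, the \emph{aggregate cost} is
\begin{equation}\label{eq:C}
C(X):=\int_I J^i(X)\,\rho(di)=\frac12\av{\eta\xi^2+\lambda X^2}+\frac12\kappa m^2 .
\end{equation}

A \emph{rule} is a non-empty closed convex set $K\subset\cX$; in the $N$-player game we require it to be a product of individual strategy sets. An equilibrium of the $N$-player game under $K$ is an open-loop Nash equilibrium in $K$. An equilibrium of the MFG is a profile $X\in K$ that minimizes
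\[
Q\mapsto\av{\tfrac12\eta\dot Q^2+\kappa\mu Q+\tfrac12\lambda Q^2}
\]
over $K$, where $\mu$ is the aggregate rate of $X$. This is the problem of a representative player who learns her type at time zero. Each rule has exactly one equilibrium; see Lemma \ref{lem:VI}.

Put $L:=x\wedge0$. We are interested in the following rules.
\begin{itemize}
\item The \emph{short-sale ban} on a group $G\in\cI$ is $K_G:=\{X\in\cX: X^i\ge L^i\text{ for }i\in G\}$. Its equilibrium is denoted by $X^G$. Thus $\Xf$ is the unconstrained equilibrium and $X^I$ the equilibrium under a full ban.
\item The \emph{corridor rule} requires $x\wedge0\le X\le x\vee0$.
\item The \emph{direction constraint} of \cite{FHH-entry} requires $\xi\ge0$ for sellers and $\xi\le0$ for buyers. Its equilibrium is denoted by $\Xd$.
\end{itemize}
We also consider the \emph{drop-out game} of \cite{FHH-drop}, in which a portfolio has to stay at zero once it has reached zero. This restriction is not convex.

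\subsection{Assumptions and main results}

The following assumption is in force throughout. The case $m<0$ is obtained by changing all signs.

\begin{ass}\label{ass}
The constant $\kappa$ is positive. The process $\eta$ is common and positive, $\lambda$ is non-negative, and $\eta$, $1/\eta$, $\lambda$ are bounded. The map $\tau:I\to(0,T]$ is measurable and bounded away from zero. Finally, $x\in L^2(\rho)$ and $m>0$.
\end{ass}

\begin{definition}
The market is \emph{classwise seller-dominated} if there is a $\sigma$-field $\cG\subset\cI$ such that $\tau$ is $\cG$-measurable, $\lambda$ is $\cP\otimes\cG$-measurable and $\E_\rho[x\mid\cG]\ge0$. It is \emph{one-sided} if $x\ge0$, \emph{homogeneous} if $\lambda$ is common and $\tau\equiv T$, and \emph{deterministic} if $\Omega$ is a single point.
\end{definition}

One-sided markets ($\cG=\cI$) and homogeneous markets ($\cG$ trivial) are classwise seller-dominated. The former include the predatory trading situation, in which urgent sellers face patient arbitrageurs. The markets of \cite{FHH-drop,FHH-entry} are homogeneous and deterministic.

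\begin{theorem}\label{thm:main}
Let the market be classwise seller-dominated. Then the following holds in the $N$-player game and in the MFG.
\begin{itemize}
\item[(i)] For every group $G\in\cI$,
\[
C(X^G)\le C(\Xf),
\]
and the inequality is strict unless $X^G=\Xf$. The weak inequality holds for the equilibrium of every rule that contains $K_I$.
\item[(ii)] Suppose that the market is one-sided, or that it is homogeneous and $\delta=0$. Then $G\subset G'$ implies $C(X^{G'})\le C(X^G)$.
\item[(iii)] If the market is homogeneous, then $\overline{X^G}\ge\overline{\Xf}$ for every $G$, and $X^I$ is also the equilibrium under the corridor rule.
\end{itemize}
\end{theorem}

The price including permanent impact is $S_t-\kappa(m-\overline X_t)$. By (iii), in a homogeneous market a ban does not lower this price at any time or in any scenario. Since the corridor rule is symmetric, it never raises costs in a homogeneous market, whichever side dominates. With heterogeneous players the condition $m>0$ alone does not suffice for (i); see Section \ref{sec:netshort}.

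The second theorem answers the question raised by the simulations in \cite{FHH-entry}. Put $\vartheta:=\int_0^T\eta_t^{-1}dt$.

\begin{theorem}\label{thm:dir}
\begin{itemize}
\item[(i)] Suppose that one of the following conditions holds:
\begin{itemize}
\item[(a)] the market is one-sided;
\item[(b)] the market is homogeneous and deterministic, and either $\lambda\eta$ is non-decreasing or $\|\lambda\eta\|_\infty\,\vartheta^2e^{\delta\kappa\vartheta}\le2$.
\end{itemize}
Then $\Xd=X^I$, both in the $N$-player game and in the MFG. Hence $C(\Xd)<C(\Xf)$, unless $\Xf$ already satisfies the direction constraint.
\item[(ii)] In a homogeneous deterministic market, $\Xo:=X^{\{x\ge0\}}$ is an equilibrium of the drop-out game. If (b) holds and $\delta=0$, then
\[
C(\Xd)\le C(\Xo)\le C(\Xf).
\]
\item[(iii)] There is a homogeneous deterministic MFG with constant $\eta$, non-increasing $\lambda$ and two types of players in which $C(\Xd)>C(\Xf)$.
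\end{itemize}
\end{theorem}

The main theorem of \cite{FHH-entry} assumes that $\lambda\eta$ is non-decreasing or that
\[
\lambda\le2\big(T^2\|\eta^{-1}\|_\infty^2\|\eta\|_\infty\big)^{-1}e^{-2T\kappa\|\eta^{-1}\|_\infty}.
\]
Both cases are covered by (b). Our second moment condition on $x$ is needed for the aggregate cost to be finite.

The last theorem measures the effect. Let $C^\circ:=\min_{\cX}C$ and $H:=\delta\,\E[x^2]/m^2$. In a one-sided $N$-player market, $H=\sum_i(x^i)^2/(\sum_ix^i)^2\in[1/N,1]$ is the Herfindahl index of the positions.

\begin{theorem}\label{thm:size}
In a one-sided market,
\[
C(X^I)\le C^\circ+\frac{\kappa m^2}{4}(1-H),\qquad C(\Xf)\le C^\circ+\frac{\kappa m^2}{4}(1+H).
\]
For each $N\ge2$, taking the extrema over all one-sided $N$-player markets,
\[
\sup\frac{C(\Xf)}{C^\circ}=2,\qquad \sup\frac{C(X^I)}{C^\circ}=\frac32-\frac1{2N},\qquad \inf\frac{C(X^I)}{C(\Xf)}=\frac12 .
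\]
\end{theorem}

\subsection{Characterization of equilibria}

For $X,V\in\cW$ and $k\in\bR$ we define, with $\xi=-\dot X$ and $\mu=\overline\xi$,
\[
e(X,V):=\av{\eta\dot X\dot V+\lambda XV},\qquad s(X,V):=\av{(\mu-\delta\xi)V},\qquad B_k:=e+ks .
\]
The space $\cV$ is a Hilbert space with norm $\|V\|:=e(V,V)^{1/2}$. Let $\sigma:=m^2-\delta\,\E[x^2]$. For $X,Q\in\cX\cup\cV$, integration by parts gives
\begin{equation}\label{eq:skew}
s(X,Q)+s(Q,X)=\begin{cases}\sigma&\text{if }X,Q\in\cX,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
In particular, $B_k(V,V)=\|V\|^2$ for all $V\in\cV$ and all $k$.

We use the theorem of Lions and Stampacchia \cite{LS}. Let $b$ be a bounded coercive bilinear form on a Hilbert space, $F$ a bounded linear functional and $K$ a non-empty closed convex set. Then exactly one $u\in K$ satisfies $b(u,v-u)\ge F(v-u)$ for all $v\in K$. The next lemma is a routine consequence. For unconstrained games, a related monotonicity argument appears in \cite{SZ17}.

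\begin{lemma}\label{lem:VI}
For every $k\in\bR$ and every non-empty closed convex $K\subset\cX$, the problem
\[
\VI(k,K):\qquad X\in K,\qquad B_k(X,Q-X)\ge0\quad\text{for all }Q\in K
\]
has a unique solution. If $K$ is a rule, then $X$ is an equilibrium under $K$ if and only if it solves $\VI(\kappa,K)$.
\end{lemma}

\begin{proof}
The first claim follows from the quoted theorem after translating $\cX$ to $\cV$. If player $i$ deviates from $X^i$ to $Q^i$, her cost is
\[
\E_\bP\int_0^T\Big(\frac12\eta(\dot Q^i)^2+\frac12\lambda^i(Q^i)^2+\kappa(\mu-\delta\xi^i)Q^i\Big)dt+\frac12\kappa\delta(x^i)^2 .
\]
This is convex in $Q^i$, so optimality is equivalent to the first-order condition. The $\rho$-average of these conditions is $\VI(\kappa,K)$. In the $N$-player game the average is equivalent to the individual conditions because $K$ is a product.
\end{proof}

\section{The mirror game}\label{sec:mirror}

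We call the solution of $\VI(-\kappa,\cX)$ the \emph{mirror equilibrium}. Solutions of problems $\VI(-\kappa,\cdot)$ are denoted by $Z$ and their aggregate rates by $\pi$.

\subsection{The cost identity}

\begin{proposition}\label{prop:identity}
For all $X,X',Z\in\cX$,
\begin{equation}\label{eq:three}
2\big(C(X)-C(X')\big)=B_{-\kappa}(Z,X-X')-B_\kappa(X,Z-X)+B_\kappa(X',Z-X').
\end{equation}
If $Z$ is the mirror equilibrium, then
\begin{equation}\label{eq:mirror}
2\big(C(\Xf)-C(X')\big)=B_\kappa(X',Z-X'),\qquad X'\in\cX .
\end{equation}
In particular $C(Z)=C(\Xf)$, and the equilibrium of any rule that contains $Z$ costs at most $C(\Xf)$.
\end{proposition}

\begin{proof}
By \eqref{eq:skew} we have $s(X,X)=\sigma/2$ and $s(X,Z)=\sigma-s(Z,X)$. Therefore
\[
e(X,X)=B_{-\kappa}(Z,X)-B_\kappa(X,Z-X)+\kappa\sigma/2 .
\]
Subtracting the same equation for $X'$ and using \eqref{eq:C} gives \eqref{eq:three}. If $X=\Xf$ and $Z$ is the mirror equilibrium, the first two terms on the right of \eqref{eq:three} vanish. The last two claims follow by choosing $X'=Z$, respectively from Lemma \ref{lem:VI}.
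\end{proof}

\subsection{Sign conditions}

We often use that the derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. For $X\in\cX$ the process $V:=(L-X)^+$ belongs to $\cV$. On $\{V>0\}$ we have $\dot X=-\dot V$ and $X\le-V$, so
\begin{equation}\label{eq:max}
e(X,V)\le-\|V\|^2,\qquad \av{\dot XV}=0 .
\end{equation}
Let $\mathcal U$ be the set of non-negative $U\in\cW$ with $U_0=0$. The following three lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:trunc}
Let $Y,U\in\cW$ be non-negative, let $F$ be a square integrable process, and put $V_j:=U\wedge jY$. Then
\[
\liminf_{j\to\infty}\av{\eta\dot Y\dot V_j+FV_j}\ge\av{\eta\dot Y\dot U+FU1_{\{Y>0\}}}.
\]
\end{lemma}

\begin{lemma}\label{lem:sign}
Let $\gamma$ be a square integrable process and $b$ a bounded process such that $\av{\gamma(\eta\dot U+bU)}\ge0$ for all $U\in\mathcal U$. Then $\gamma\ge0$. Moreover, almost every path of $\gamma$ that vanishes on some interval $(0,t)$ vanishes on $(0,T)$. If $\gamma$ and $b$ are common, it suffices to assume the inequality for common $U$.
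\end{lemma}

\begin{lemma}\label{lem:strong}
Let $Y\in\cW$ be non-negative, $\beta\in\bR$, and $F\ge0$ square integrable. Suppose that
\[
e(Y,V)+\beta\av{\dot YV}=\av{FV},\qquad V\in\cV .
\]
Then for almost every $(\omega,i)$, either $Y>0$ on $(0,\tau)$, or both $Y$ and $F$ vanish on $(0,\tau)$.
\end{lemma}

The first two lemmas turn a sign of the positions into a sign of the trading rates.

\begin{lemma}\label{lem:flow}
Let $k\in\bR$, $X\in\cX$ and $A\in\cI$. Suppose that $X\ge0$ on $A$ and that $B_k(X,V)\le0$ for all $V\in\cV$ with $0\le V\le1_AX$.
\begin{itemize}
\item[(i)] If $A=I$, then $\mu\ge0$, and almost surely $\int_0^t\mu_u\,du>0$ for all $t>0$.
\item[(ii)] If $k\mu\ge0$, then $\xi\ge0$ on $A$.
\end{itemize}
\end{lemma}

\begin{proof}
For $U\in\mathcal U$ the process $V_j:=1_A(U\wedge jX)$ lies in $\cV$ and $0\le V_j/j\le1_AX$. Hence $B_k(X,V_j)\le0$. We apply Lemma \ref{lem:trunc} and drop the non-negative term $\lambda XU$. This gives
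\[
\av{1_A\,\eta\xi\dot U}\ge k\av{1_A(\mu1_{\{X>0\}}-\delta\xi)U}.
\]
If $A=I$ and $U$ is common, this reads $\av{\mu(\eta\dot U+bU)}\ge0$ with $b=k\big(\delta-\overline{1_{\{X>0\}}}\big)$. Part (i) follows from Lemma \ref{lem:sign} and $\int_0^T\mu_t\,dt=m>0$. If $k\mu\ge0$, we obtain $\av{1_A\xi(\eta\dot U+k\delta U)}\ge0$, and the same lemma gives (ii).
\end{proof}

\subsection{Absence of short sales in the mirror game}

To remove an auxiliary obstacle we freeze the aggregate rate. Given a common square integrable process $\pi$ and a non-empty closed convex $M\subset\cX$, consider the problem
\begin{equation}\label{eq:frozen}
W\in M,\qquad e(W,Q-W)-\kappa\delta\av{\dot W(Q-W)}\ge\kappa\av{\pi(Q-W)}\quad\text{for all }Q\in M .
\end{equation}
It has a unique solution by the Lions--Stampacchia theorem, since $\av{\dot VV}=0$ on $\cV$.

\begin{lemma}\label{lem:remove}
Let $M_+\subset M$ be non-empty closed convex subsets of $\cX$, and let $Z$ solve $\VI(-\kappa,M_+)$ with aggregate rate $\pi$. If the solution $W$ of \eqref{eq:frozen} lies in $M_+$, then $Z$ solves $\VI(-\kappa,M)$.
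\end{lemma}

\begin{proof}
Both $Z$ and $W$ solve \eqref{eq:frozen} with $M_+$ in place of $M$. Hence $W=Z$, and \eqref{eq:frozen} becomes $\VI(-\kappa,M)$.
\end{proof}

We start with one-sided markets. The upper bounds in the next statement are needed in Section \ref{sec:extend}.

\begin{proposition}\label{prop:onesided}
Let the market be one-sided, let $G\in\cI$, and let $\Theta\in\cW$ be non-negative on $G$. Suppose that $M:=\{Q\in\cX:Q\le\Theta\text{ on }G\}$ is non-empty. Then the solution $Z$ of $\VI(-\kappa,M)$ satisfies $Z\ge0$ and $\pi\ge0$, and almost surely $\int_0^t\pi_u\,du>0$ for all $t>0$.
\end{proposition}

\begin{proof}
If $Q\in M$, then $Q^+\in M$. Hence $M_+:=\{Q\in M:Q\ge0\}$ is non-empty. Let $Z$ solve $\VI(-\kappa,M_+)$. If $V\in\cV$ and $0\le V\le Z$, then $Z-V\in M_+$, so $B_{-\kappa}(Z,V)\le0$. Lemma \ref{lem:flow}(i) yields the claims on $\pi$.

Let $W$ solve \eqref{eq:frozen} and choose $Q=W^+$. Since $L=0$, it follows from \eqref{eq:max} that
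\[
-\|W^-\|^2\ge\kappa\av{\pi W^-}\ge0 .
\]
Thus $W\in M_+$, and $Z$ solves $\VI(-\kappa,M)$ by Lemma \ref{lem:remove}.
\end{proof}

\begin{theorem}\label{thm:mirror}
In a classwise seller-dominated market the mirror equilibrium satisfies $\pi\ge0$ and $Z>L$ on $(0,\tau)$.
\end{theorem}

\begin{proof}
Let a hat denote the conditional expectation given $\cP\otimes\cG$, that is, the average over a class. It commutes with integration in time and with multiplication by $\eta$, $\lambda$ and $1_{[\tau,T]}$, and it preserves $\rho$-averages. For $V\in\cV$ we therefore have $\widehat V\in\cV$ and
\[
B_{-\kappa}(\widehat Z,V)=B_{-\kappa}(Z,\widehat V)=0 .
\]
So $\widehat Z$ is the mirror equilibrium of the one-sided market with initial positions $\E_\rho[x\mid\cG]$. Its aggregate rate is $\pi$. By Proposition \ref{prop:onesided} with $G=\emptyset$, the rate $\pi$ is non-negative and does not vanish on any initial interval.

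For $V=(L-Z)^+$, \eqref{eq:max} gives $0=B_{-\kappa}(Z,V)\le-\|V\|^2$. Hence $Y:=Z-L\ge0$. This process satisfies the equation in Lemma \ref{lem:strong} with $\beta=-\kappa\delta$ and $F=\kappa\pi-\lambda L\ge\kappa\pi$. As $F$ does not vanish on $(0,\tau)$, we conclude that $Y>0$ there.
\end{proof}

\section{Welfare analysis}\label{sec:welfare}

\subsection{The saving from a ban}

Fix $G\in\cI$ and write $X=X^G$. The ban binds on the set
\[
\Gamma:=\{(t,\omega,i): i\in G,\ t<\tau^i,\ X^i_t=L^i\}.
\]
The following bound on its shadow price is a version of the Lewy--Stampacchia inequality \cite{LeS}. It requires only Assumption \ref{ass}.

\begin{lemma}\label{lem:mult}
There is a process $n$ with $0\le n\le(\kappa\mu+\lambda L)1_\Gamma$ such that $B_\kappa(X,V)=\av{nV}$ for all $V\in\cV$.
\end{lemma}

\begin{proof}
Let $V\in\cV$ be non-negative. Since $X+V\in K_G$, we have $B_\kappa(X,V)\ge0$. Put $V_j:=V\wedge j(X-L)$ on $G$ and $V_j:=V$ elsewhere. Then $X-V_j/j\in K_G$, so $B_\kappa(X,V_j)\le0$. We apply Lemma \ref{lem:trunc} on $G$ and use that $\xi=0$ on $\Gamma$. This shows that
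\[
0\le B_\kappa(X,V)\le\av{(\kappa\mu+\lambda L)1_\Gamma V}.
\]
Splitting a general $V\in\cV$ into $V^+$ and $V^-$, we see that $B_\kappa(X,\cdot)$ is continuous in the norm $\av{V^2}^{1/2}$.

Every square integrable process $F$ that vanishes on $[\tau,T]$ is a limit in this norm of elements of $\cV$, which are non-negative if $F$ is. To see this, multiply $\varepsilon^{-1}\int_{(t-\varepsilon)^+}^tF_u\,du$ by $1\wedge\varepsilon^{-1}(\tau-t)^+$. The Riesz representation theorem now provides $n$ with the stated bounds.
\end{proof}

Together with \eqref{eq:mirror}, the lemma gives an exact formula for the saving. If $Z$ is the mirror equilibrium, then
\begin{equation}\label{eq:saving}
C(\Xf)-C(X^G)=\frac12\,\E\int_0^Tn_t\,(Z_t-L)\,dt .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Theorem \ref{thm:mirror} we have $Z\in K_I$. Proposition \ref{prop:identity} gives the weak inequality for every rule containing $K_I$. Since $Z>L$ on $(0,\tau)$, the saving \eqref{eq:saving} is positive unless $n=0$. In that case $X^G$ solves $\VI(\kappa,\cX)$, so $X^G=\Xf$.
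\end{proof}

\subsection{Homogeneous markets}

Let $a:=1-\overline{1_\Gamma}$ be the proportion of players for whom the ban does not currently bind.

\begin{lemma}\label{lem:hom}
In a homogeneous market, $X=X^G$ satisfies $\overline X\ge\overline{\Xf}\ge0$ and $\mu\ge0$. Sellers in $G$ have $\xi\ge0$, and all buyers have $X\le0$. Moreover,
\begin{equation}\label{eq:forward}
\av{\eta\mu\dot U}\ge\kappa\av{(a-\delta)\mu U}\qquad\text{for all common }U\in\mathcal U .
\end{equation}
\end{lemma}

\begin{proof}
For $D\in\cW$ and common $V\in\cV$, homogeneity gives
\[
B_\kappa(D,V)=e(\overline D,V)-\kappa(1-\delta)\av{\dot{\overline D}\,V}.
\]
For $D\in\cX\cup\cV$ and $V=(\overline D)^-$ the right-hand side equals $-\|V\|^2$. The left-hand side is zero if $D=\Xf$, and it equals $\av{nV}\ge0$ if $D=X-\Xf$. Hence $\overline X\ge\overline{\Xf}\ge0$.

By Lemma \ref{lem:mult} and $L\le0$ we have $\overline n\le\kappa(1-a)\mu^+$. For common non-negative $V\in\cV$ it follows that
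\[
e(\overline X,V)+\kappa\av{\big((1-\delta)\mu-(1-a)\mu^+\big)V}\le0 .
\]
We insert $V=U\wedge j\overline X$ with a common $U\in\mathcal U$ and apply Lemma \ref{lem:trunc}. Since $\mu=0$ on $\{\overline X=0\}$ and $\lambda\overline X\ge0$,
\[
\av{\eta\mu\dot U}\ge\kappa\av{\big(1-\delta-(1-a)1_{\{\mu>0\}}\big)\mu U}.
\]
Lemma \ref{lem:sign} shows that $\mu\ge0$, and \eqref{eq:forward} follows.

The claim on sellers is Lemma \ref{lem:flow}(ii) with $A=G\cap\{x\ge0\}$. Finally, let $V:=1_{\{x<0\}}X^+$. Then $X-V\in K_G$, so $0\ge B_\kappa(X,V)=\|V\|^2+\kappa\av{\mu V}$. Hence $V=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
The first claim is part of Lemma \ref{lem:hom}. The lemma also shows that $X^I$ obeys the corridor rule. That rule is a subset of $K_I$, so $X^I$ solves its variational inequality.
\end{proof}

\subsection{Extending a ban}\label{sec:extend}

We keep the notation $X=X^G$. For $j\ge1$ let
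\[
M_j:=\{Q\in\cX: Q-X\le j(X-L)\text{ on }G\},
\]
and let $Z_j$ solve $\VI(-\kappa,M_j)$. Note that $X\in M_j$.

\begin{lemma}\label{lem:tied}
Under the assumptions of Theorem \ref{thm:main}(ii), $Z_j\ge L$.
\end{lemma}

\begin{proof}
For one-sided markets this is Proposition \ref{prop:onesided} with $\Theta=(j+1)X$. Suppose now that the market is homogeneous and $\delta=0$. By Lemmas \ref{lem:mult} and \ref{lem:hom} we have $0\le n\le\kappa\mu$, and so
\begin{equation}\label{eq:sub}
-\kappa\av{\mu V}\le e(X,V)\le0\qquad\text{for all non-negative }V\in\cV .
\end{equation}
Put $M_+:=\{Q\in M_j:Q\ge X\}$. Let $Z$ solve $\VI(-\kappa,M_+)$, and set $D:=Z-X$. Then $D\ge0$, and $D=0$ on $\Gamma$.

\textbf{Step 1. The sign of $\pi$.} If $V\in\cV$ and $0\le V\le D$, then $Z-V\in M_+$, so $e(Z,V)\le\kappa\av{\pi V}$. By \eqref{eq:sub},
\[
e(D,V)\le\kappa\av{(\pi+\mu)V}.
\]
By scaling, this holds for $V=U\wedge lD$ with $l\ge1$ and common $U\in\mathcal U$. We let $l\to\infty$ and use Lemma \ref{lem:trunc}. Since $\mu\ge0$ and $\overline{1_{\{D>0\}}}\le a$,
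\[
\av{\eta(\pi-\mu)\dot U}\ge-\kappa\av{(\pi+\mu)U1_{\{D>0\}}}\ge-\kappa\av{(\pi^++a\mu)U}.
\]
Adding \eqref{eq:forward} cancels all terms involving $\mu$ and leaves $\av{\pi(\eta\dot U+\kappa1_{\{\pi>0\}}U)}\ge0$. Lemma \ref{lem:sign} gives $\pi\ge0$.

\textbf{Step 2. Removing the obstacle.} Let $W$ solve \eqref{eq:frozen} with $M=M_j$, and put $V:=(X-W)^+$. Since $W+V=W\vee X\in M_j$, we have $e(W,V)\ge\kappa\av{\pi V}\ge0$. By \eqref{eq:sub},
\[
\|V\|^2=e(X-W,V)\le0 .
\]
Hence $W\in M_+$, and $Z=Z_j$ by Lemma \ref{lem:remove}.

\textbf{Step 3. The lower bound.} On $G$ we have $Z\ge X\ge L$. Thus $V:=(L-Z)^+$ vanishes on $G$, and $Z+V\in M_j$. By \eqref{eq:max} and Step 1, $0\le B_{-\kappa}(Z,V)\le-\|V\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $X':=X^{G'}$ and $D:=Z_j-X$. We estimate the three terms in \eqref{eq:three} with $Z=Z_j$.

By Lemma \ref{lem:tied}, $Z_j\in K_{G'}$, so $B_\kappa(X',Z_j-X')\ge0$. By the definition of $M_j$, $X-D/j\in K_G$, so $B_\kappa(X,D)\le0$. Finally, put $Q:=Z_j+(X-X')-D/j$. On $G$ we have $X'\ge L$, and therefore
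\[
Q-X=(1-1/j)D+X-X'\le(j-1)(X-L)+(X-L).
\]
Thus $Q\in M_j$. If $c$ is the norm of the functional $B_{-\kappa}(X,\cdot)$ on $\cV$, we obtain
\[
B_{-\kappa}(Z_j,X-X')\ge\frac1jB_{-\kappa}(Z_j,D)\ge\frac1j\big(\|D\|^2-c\|D\|\big)\ge-\frac{c^2}{4j}.
\]
Hence $2(C(X)-C(X'))\ge-c^2/(4j)$. As $c$ does not depend on $j$, the claim follows.
\end{proof}

\subsection{The direction constraint and drop-out}

\begin{proof}[Proof of Theorem \ref{thm:dir}(i)]
The direction constraint defines a subset of $K_I$. It is therefore enough to show that $X=X^I$ satisfies it; the cost comparison then follows from Theorem \ref{thm:main}(i). In case (a), the two parts of Lemma \ref{lem:flow} with $A=I$ give first $\mu\ge0$ and then $\xi\ge0$. In case (b), Lemma \ref{lem:hom} takes care of the sellers. We treat the buyers in two steps.

\textbf{Step 1. The function $\eta\mu$ is non-increasing.} Put $y:=\eta\dot X$. By Lemma \ref{lem:mult}, for almost every player $y$ is absolutely continuous with $\dot y=\lambda X+\kappa\mu-\kappa\delta\xi-n$. Almost everywhere on $\{X=L\}$ we have $y=0$, and hence $\dot y=0$. Thus
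\begin{equation}\label{eq:y}
\dot y=(\lambda X+\kappa\mu)1_{\{X>L\}}+\kappa\delta y/\eta .
\end{equation}
Averaging over the players gives
\[
-\frac{d}{dt}(\eta\mu)=\lambda\,\overline{X1_{\{X>L\}}}+\kappa(a-\delta)\mu .
\]
The first term is at least $\lambda\overline X\ge0$, because $L\le0$. The second is non-negative as well. Indeed, in the $N$-player game $\mu_t>0$ means that some player is trading, so $a_t\ge1/N$ for almost every such $t$.

\textbf{Step 2. Buyers do not sell.} Fix a buyer. Her path satisfies $x\le X\le0$, $X_0=x$ and $X_T=0$, so $y_0\ge0$ and $y_T\ge0$. Suppose that $y$ takes a negative value. Then there is an interval $(t_0,t_1)$ on which $y<0$ and at whose endpoints $y=0$. On this interval $X$ is strictly decreasing, so $X>L$. With $E_t:=\exp(-\kappa\delta\int_0^t\eta_u^{-1}du)$, equation \eqref{eq:y} becomes
\[
\frac{d}{dt}(Ey)=\frac{E}{\eta}\,w\quad\text{on }(t_0,t_1),\qquad w:=\kappa\eta\mu+\lambda\eta X .
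\]
If $\lambda\eta$ is non-decreasing, then $w$ is non-increasing on this interval. So $Ey$ is first non-decreasing and then non-increasing. It vanishes at both endpoints and is therefore non-negative, a contradiction.

In the other case fix $t\in(t_0,t_1)$. By \eqref{eq:y}, $X\le0$ and Step 1, the derivative of $Ey$ on $[t,T]$ is at most $\kappa E_t\eta_t\mu_t/\eta$. Since $y_t<0$, it follows that $y_u\le\kappa e^{\delta\kappa\vartheta}\eta_t\mu_t\int_t^u\eta_v^{-1}dv$ for $u\ge t$. Hence
\[
-X_t=\int_t^T\frac{y_u}{\eta_u}\,du\le\frac12\vartheta^2e^{\delta\kappa\vartheta}\kappa\eta_t\mu_t .
\]
The bound on $\lambda\eta$ now gives $w_t\ge0$. So $Ey$ is non-decreasing on $(t_0,t_1)$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dir}(ii)]
Let $G=\{x\ge0\}$ and $X=X^G$. By Lemma \ref{lem:hom} the sellers' portfolios are non-increasing, so they stay at zero after reaching it. The process $Y:=-1_{\{x<0\}}X\ge0$ satisfies the equation in Lemma \ref{lem:strong} with $\beta=\kappa\delta$ and $F=\kappa\mu1_{\{x<0\}}$. Hence buyers do not reach zero before $T$, and $X$ is admissible in the drop-out game. Every strategy of that game complies with $K_G$, so $X$ is an equilibrium of it. The chain of inequalities follows from part (i) and Theorem \ref{thm:main}(ii), applied to $\emptyset\subset G\subset I$.
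\end{proof}

For $\eta\in C^1$, \cite[Section 4]{FHH-drop} shows that the drop-out game has only one equilibrium whose aggregate rate is continuous with $\mu_T\ne0$. This equilibrium is $\Xo$. Indeed, $\eta\mu$ is absolutely continuous by Lemma \ref{lem:mult}. Moreover $\overline X\ge\overline{\Xf}\ge0$, and $\overline{\Xf}$ has non-zero slope at $T$ because it is a non-trivial solution of a linear second-order equation.

\subsection{The size of the effect}

\begin{proof}[Proof of the inequalities in Theorem \ref{thm:size}]
The minimizer $X^\circ$ of $C$ solves $\VI(0,\cX)$. It is non-negative by \eqref{eq:max}, and its rates $\xi^\circ$ are non-negative by Lemma \ref{lem:flow}(ii). Therefore $v:=\mu^\circ-\delta\xi^\circ$ satisfies $0\le v\le\mu^\circ$.

Let $Q\in\cX$ and $D:=Q-X^\circ$. Since $e(X^\circ,D)=0$ and $s(D,D)=0$, we have for every $k$
\begin{equation}\label{eq:excess}
2\big(C(Q)-C^\circ\big)=e(Q,D)=B_k(Q,D)-k\,s(X^\circ,D)=B_k(Q,D)-k\Big(\av{vQ}-\frac\sigma2\Big).
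\end{equation}
Here $\sigma=m^2(1-H)$. For $Q=X^I$ and $k=\kappa$ we have $B_\kappa(Q,D)\le0$ and $\av{vQ}\ge0$. This gives the first bound.

Now let $Q=Z$ be the mirror equilibrium and $k=-\kappa$. Then $B_k(Z,D)=0$ and $C(Z)=C(\Xf)$. By Proposition \ref{prop:onesided}, $Z\ge0$ and $\overline Z\le m$. Hence $\av{vZ}\le\av{\mu^\circ\overline Z}\le m^2$, which gives the second bound.

Since $C^\circ\ge\kappa m^2/2$ and $1/N\le H\le1$ in the $N$-player game, the three ratios are bounded by the stated constants. Section \ref{sec:sharp} shows that these constants cannot be improved.
\end{proof}

\section{Examples}\label{sec:examples}

All markets in this section are deterministic, and $\eta\equiv1$.

\subsection{The direction constraint can raise costs}

We prove Theorem \ref{thm:dir}(iii). The idea is to make a buyer pause at a time when her mirror image is selling. Consider a homogeneous MFG with $\kappa=2$ and $m=1$. Put $t_*:=\log(12/5)$. For parameters $T>t_*$ and $\Lambda\ge2$, let
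\[
\lambda_t:=\Lambda\quad\text{for }t<t_*,\qquad \lambda_t:=\frac{2}{u^2}\quad\text{for }t\ge t_*,\qquad\text{where }u:=1+t-t_* .
\]
Let $f$ and $\varphi$ solve $\ddot f=\lambda f$ and $\ddot\varphi=(\lambda+1)\varphi$, with value $1$ at time $0$ and value $0$ at time $T$. Both have strictly negative derivative on $[0,T]$. The functions $g^\pm:=e^{\mp t}\varphi$ satisfy $\ddot g^\pm=\lambda g^\pm\mp2\dot g^\pm$, so
\[
\Xf=g^++(x-1)f,\qquad Z=g^-+(x-1)f .
\]
With $r^\pm:=\dot g^\pm/\dot f$, the corresponding trading rates are $(r^\pm+x-1)|\dot f|$.

\begin{lemma}\label{lem:ratio}
For suitable $T$ and $\Lambda$, the point $t_*$ is the only maximizer of $r^+$ on $[0,T]$, and $1<r^+_{t_*}<r^-_{t_*}$.
\end{lemma}

\begin{proof}
On $[0,T)$ put $A:=-\dot f/f$, $\tilde A:=-\dot\varphi/\varphi$ and $\Delta:=\tilde A-A$. Sturm's comparison theorem gives $\tilde A\ge1$, and $A_t\ge\sqrt\Lambda\tanh(\sqrt\Lambda(t_*-t))$ for $t\le t_*$. The function $\Delta f\varphi$ has derivative $-f\varphi$ and vanishes at $T$. Hence
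\[
\Delta_t=\int_t^T\frac{f_v\varphi_v}{f_t\varphi_t}\,dv\in(0,1),
\]
and $\Delta_t\to0$ as $\Lambda\to\infty$ for each $t<t_*$. A direct computation shows that
\begin{equation}\label{eq:r}
r^\pm_t=\frac{\tilde A_t\pm1}{A_t}\exp\Big(\mp t-\int_0^t\Delta_v\,dv\Big),\qquad
\frac{d}{dt}\log r^+=\frac{\lambda(1+\Delta)}{A(\tilde A+1)}-2 .
\end{equation}

On $[t_*,T]$ the function $f$ is a multiple of $u^{-1}-u^2(1+T-t_*)^{-3}$, so $A\ge1/u$. The logarithmic derivative in \eqref{eq:r} is thus smaller than $2/u-2\le0$. Hence $r^+$ is strictly decreasing on $[t_*,T]$.

On the same interval $\varphi$ is a linear combination of $e^{-u}(1+1/u)$ and $e^u(1-1/u)$. The values $A_{t_*}$ and $\tilde A_{t_*}$ do not depend on $\Lambda$, and they tend to $1$ and $3/2$ as $T\to\infty$. By \eqref{eq:r},
\[
\lim_{T\to\infty}\lim_{\Lambda\to\infty}r^+_{t_*}=\frac52\cdot\frac5{12}=\frac{25}{24},\qquad
\lim_{T\to\infty}\lim_{\Lambda\to\infty}r^-_{t_*}=\frac12\cdot\frac{12}5=\frac65 .
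\]
We fix $T$ so large that $1.04<r^+_{t_*}<r^-_{t_*}$ for all large $\Lambda$.

It remains to exclude a maximizer $t\in[0,t_*)$. If $t=0$, then $A_t\ge\sqrt\Lambda\tanh(\sqrt\Lambda\,t_*)$. Otherwise $t$ is a critical point, and \eqref{eq:r} gives $2A_t(A_t+2)\ge\Lambda$. In both cases $r^+_t\le1+2/A_t<1.04$ once $\Lambda$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dir}(iii)]
Let $\theta_*:=r^+_{t_*}$ and $\theta\in(1,\theta_*]$. Half of the players are buyers with $x=1-\theta$, and half are sellers with $x=1+\theta$. Their unconstrained rates are $(r^+\mp\theta)|\dot f|$.

Let $X^*$ and $\xi^*$ be the unconstrained equilibrium and its rates for $\theta=\theta_*$. The sellers' rate is positive on $[0,T]$, and the buyers' rate is negative except at $t_*$. For $\theta<\theta_*$ the profile $\Xf$ violates the direction constraint. Write $X=\Xd$.

\textbf{Step 1. The cost difference.} Put $R_t:=\int_t^T(\lambda_v X_v+\kappa\mu_v)\,dv$. Integration by parts gives $B_\kappa(X,V)=\av{(R-\xi)\dot V}$ for $V\in\cV$. The variational inequality thus says that each player's rate is the $L^2$-projection of $R$ onto her admissible rates. Hence $\xi=Y\vee0$ for sellers and $\xi=Y\wedge0$ for buyers, where $Y-R$ is constant in time. In particular $(Y-\xi)\xi=0$. With $\zeta:=-\dot Z$, identity \eqref{eq:mirror} becomes
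\begin{equation}\label{eq:rate}
2\big(C(\Xf)-C(X)\big)=-\av{(Y-\xi)\zeta}.
\end{equation}
For $\theta<\theta_*$ the process $Y-\xi$ is not zero, because $X\neq\Xf$.

\textbf{Step 2. The limit $\theta\uparrow\theta_*$.} Rescale the two paths of $X^*$ so that they start at $1\mp\theta$. The resulting profile $Q$ satisfies the direction constraint, and $\|Q-\Xf\|\to0$. Moreover,
\[
\|X-\Xf\|^2=B_\kappa(X,X-Q)+B_\kappa(X-\Xf,Q-\Xf)\le c\,\|X-\Xf\|\,\|Q-\Xf\|,
\]
where $c$ is the norm of $B_\kappa$ on $\cV$. So $\xi\to\xi^*$ in $L^2$, and consequently $\dot Y\to\dot\xi^*$ in $L^2$. Now $Y=\xi$ wherever $\xi\ne0$, and the measure of this set tends to $T$. It follows that $Y\to\xi^*$ uniformly.

Choose a neighborhood of $t_*$ on which $r^->\theta_*$. For $\theta$ close to $\theta_*$, the sellers have $Y-\xi=0$, and for the buyers $Y-\xi=Y^+$ is supported in that neighborhood. There the buyers' mirror rate $\zeta=(r^--\theta)|\dot f|$ is positive. Hence \eqref{eq:rate} is strictly negative.
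\end{proof}

\subsection{A class that is net short}\label{sec:netshort}

Theorem \ref{thm:main}(i) can fail if the market is seller-dominated only in total. Consider an MFG with $\lambda=0$. Half of the players have horizon $1$ and contribute $-1$ to $m$. They include a group $G$ of positive mass with $x=0$. The other half have horizon $2$ and contribute $2$, so that $m=1$.

The solution of $\VI(k,\cX)$ satisfies $\dot\xi=-k\mu$ on $(0,\tau)$. Thus $\mu_t=\mu_0e^{-kt}$ on $[0,1)$, and $\mu$ decays at rate $k/2$ on $(1,2]$. Put $c_k:=\int_0^1e^{-kt}dt$. On $[0,1)$ the two classes contribute $(\mu-d)/2$ and $(\mu+d)/2$ to $\mu$, for a constant $d$. The liquidation constraint of the first class gives $d=2+\mu_0c_k$. The condition $\int_0^2\mu_t\,dt=1$ then reads
\[
\mu_0\Big(c_k+\frac12(e^{-k}+c_k)\,c_{k/2}\Big)=1-c_{k/2}.
\]
So $\mu_0$ has the sign of $k$.

For both $k=\kappa$ and $k=-\kappa$ the players in $G$ therefore have $\ddot X=k\mu>0$ on $(0,1)$. Hence $\Xf<0$ and $Z<0$ there. The first inequality shows that a ban on $G$ binds, so $n\ne0$. The second shows that the saving \eqref{eq:saving} is negative.

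\subsection{Sharpness of the constants}\label{sec:sharp}

We complete the proof of Theorem \ref{thm:size}. Let $\lambda=0$ and $N\ge2$.

First let $x\equiv1$ and $\tau\equiv1$, and put $k:=\kappa(1-\delta)$. Every player's unconstrained rate is $ke^{-kt}/(1-e^{-k})$. Hence $X^I=\Xf$, and as $\kappa\to\infty$,
\[
\frac{C(X^I)}{C^\circ}=\frac{\frac k2\coth\frac k2+\kappa}{1+\kappa}\longrightarrow\frac32-\frac1{2N}.
\]

Next let player $1$ have position $1$ and horizon $1$, and let the other $d:=N-1$ players have position $0$ and horizon $2$. Then $H=1$, so $C(X^I)=C^\circ=(\delta+\kappa m^2)/2$. Put $k:=\kappa\delta$ and $R:=\sum_{i\ge2}Z^i$, where $Z$ is the mirror equilibrium. By \eqref{eq:excess},
\[
C(\Xf)-C^\circ=\frac{\kappa m^2}2\int_0^1R_t\,dt .
\]
The two remaining claims follow if this integral tends to $1$ as $k\to\infty$.

The mirror equations are $\ddot Z^1=k\dot R$ on $(0,1)$ and $\ddot R=k(d\dot Z^1+(d-1)\dot R)$ on $(0,2)$. On $[0,1]$ their general solution is
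\[
Z^1_t=p+\alpha e^{-kt}+\beta e^{dk(t-1)},\qquad R_t=q-\alpha e^{-kt}+d\beta e^{dk(t-1)} .
\]
By Proposition \ref{prop:onesided} both functions take values in $[0,1]$. Evaluating them at $t=0,\frac12,1$ shows that the four coefficients stay bounded as $k\to\infty$. The conditions $Z^1_0=1$, $R_0=0$ and $Z^1_1=0$ give
\[
p+q=1+o(1),\qquad R_1=q-dp+o(1).
\]
The function $\dot R-k(dZ^1+(d-1)R)$ is constant on $(0,2)$, with value $-k(dp+(d-1)q)$. Since $Z^1=0$ on $[1,2]$ and $R_2=0$, we also have
\[
R_1=\big(dp+(d-1)q\big)\,k\int_0^1e^{-(d-1)kt}\,dt .
\]
If $d=1$, this reads $R_1=kp$. If $d\ge2$, it gives $R_1=q+dp/(d-1)+o(1)$. In both cases $p\to0$. Hence $q\to1$ and $\int_0^1R_t\,dt\to1$. \qed

\section{Conclusion}\label{sec:conclusion}

In classwise seller-dominated markets a binding short-sale ban always lowers the players' aggregate cost. A ban on changes of direction does so when it acts as a short-sale ban, but not in general. Our criterion adds up the costs of the strategic traders. It does not include their counterparties, and individual players may lose from a ban.

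Two questions remain open. First, we do not know whether the monotonicity in Theorem \ref{thm:main}(ii) holds in homogeneous $N$-player games with buyers. Second, the mirror identity uses that the interaction is a pure transfer between the players. With transient or time-dependent permanent impact, or with instantaneous impact shared among the players, the interaction also has a symmetric part, and a different argument is needed.

\begin{thebibliography}{99}

\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. {\em Journal of Risk}, 3:5--40, 2001.

\bibitem{BO} M.~Brunnermeier and M.~Oehmke. Predatory short selling. {\em Review of Finance}, 18:2153--2195, 2014.

\bibitem{BP} M.~Brunnermeier and L.~Pedersen. Predatory trading. {\em Journal of Finance}, 60(4):1825--1863, 2005.

\bibitem{CL} P.~Cardaliaguet and C.-A.~Lehalle. Mean field game of controls and an application to trade crowding. {\em Mathematics and Financial Economics}, 12(3):335--363, 2018.

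\bibitem{CLV} B.~Carlin, M.~Lobo, and S.~Viswanathan. Episodic liquidity crises: Cooperative and predatory trading. {\em Journal of Finance}, 62(5):2235--2274, 2007.

\bibitem{DKPR} P.~Della Corte, R.~Kosowski, D.~Papadimitriou, and N.~Rapanos. The double-edged sword of short-selling bans. arXiv:2609.08881, 2026.

\bibitem{FGHP} G.~Fu, P.~Graewe, U.~Horst, and A.~Popier. A mean field game of optimal portfolio liquidation. {\em Mathematics of Operations Research}, 46(4), 2021.

\bibitem{FHH-drop} G.~Fu, P.~Hager, and U.~Horst. Mean-field liquidation games with market drop-out. arXiv:2303.05783, 2023.

\bibitem{FHH-entry} G.~Fu, P.~Hager, and U.~Horst. A mean-field game of market entry: Portfolio liquidation with trading constraints. arXiv:2403.10441, 2024.

\bibitem{GL} A.~Gaudilli\`ere and C.~Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. {\em Probability Theory and Related Fields}, 158:55--89, 2014.

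\bibitem{KS} M.~Kearns and M.~Shi. Algorithmic aspects of strategic trading. arXiv:2502.07606, 2025.

\bibitem{LeS} H.~Lewy and G.~Stampacchia. On the smoothness of superharmonics which solve a minimum problem. {\em Journal d'Analyse Math\'ematique}, 23:227--236, 1970.

\bibitem{LS} J.-L.~Lions and G.~Stampacchia. Variational inequalities. {\em Communications on Pure and Applied Mathematics}, 20:493--519, 1967.

\bibitem{Moser} J.~Moser. On Harnack's theorem for elliptic differential equations. {\em Communications on Pure and Applied Mathematics}, 14:577--591, 1961.

\bibitem{SZ17} A.~Schied and T.~Zhang. A state-constrained differential game arising in optimal portfolio liquidation. {\em Mathematical Finance}, 27(3):779--802, 2017.

\bibitem{SZ19} A.~Schied and T.~Zhang. A market impact game under transient price impact. {\em Mathematics of Operations Research}, 44(1):102--121, 2019.

\end{thebibliography}

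\appendix

\section{Proofs of the auxiliary lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:trunc}}

Almost everywhere,
\[
\dot Y\dot V_j=\dot Y\dot U1_{\{U<jY\}}+j\dot Y^21_{\{U\ge jY\}}\ge\dot Y\dot U1_{\{U<jY\}} .
\]
The sets $\{U<jY\}$ increase to $\{Y>0\}$, and $\dot Y=0$ almost everywhere on $\{Y=0\}$. Moreover $V_j\uparrow U1_{\{Y>0\}}$. The claim follows by dominated convergence. \qed

\subsection{Proof of Lemma \ref{lem:sign}}

Let $U$ be the pathwise solution of the linear equation
\[
\eta\dot U+\big(b+1_{\{\gamma>0\}}\big)U=1_{\{\gamma\le0\}},\qquad U_0=0 .
\]
It is a non-negative process, $U$ and $\dot U$ are bounded, and $U$ is common if $\gamma$ and $b$ are. The hypothesis gives
\[
0\le-\av{\gamma^-}-\av{\gamma^+U}.
\]
Hence $\gamma\ge0$ and $\gamma U=0$. If a path of $\gamma$ vanishes on $(0,t)$, then $U>0$ on $(0,T]$ along this path, so $\gamma$ vanishes on $(0,T)$. \qed

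\subsection{Proof of Lemma \ref{lem:strong}}

We use Moser's logarithmic test function \cite{Moser}. Let $\psi_t:=t(\tau-t)^+$ and $\varepsilon>0$. Put $V:=\psi^2/(Y+\varepsilon)\in\cV$ and $h_\varepsilon:=\psi\dot Y/(Y+\varepsilon)$. Since $\av{FV}\ge0$, the equation yields
\[
\av{\eta h_\varepsilon^2}\le\av{(2\eta\dot\psi+\beta\psi)h_\varepsilon+\lambda\psi^2}.
\]
So $\av{h_\varepsilon^2}$ is bounded uniformly in $\varepsilon$. By monotone convergence, $\sup_\varepsilon\int_0^Th_\varepsilon^2\,dt<\infty$ for almost every $(\omega,i)$. For such a path, the oscillation of $\log(Y+\varepsilon)$ on each compact subinterval of $(0,\tau)$ stays bounded as $\varepsilon\downarrow0$. Thus $Y$ is either positive throughout $(0,\tau)$ or zero throughout.

Next we test the equation with $\psi\wedge jY$. By Lemma \ref{lem:trunc},
\[
\av{\eta\dot Y\dot\psi+(\lambda Y+\beta\dot Y-F)\psi1_{\{Y>0\}}}\le0 .
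\]
We subtract the equation for $V=\psi$ and use that $\lambda Y+\beta\dot Y=0$ on $\{Y=0\}$. This gives $\av{F\psi1_{\{Y=0\}}}\le0$. Hence $F=0$ almost everywhere on $\{Y=0\}\cap\{0<t<\tau\}$. \qed

\end{document}
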